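# Subsets of Assets with Positively Weighted Frontier Portfolios: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Call a set of assets *positive* if its own minimum-variance frontier contains a portfolio with all-positive weights. Suppose no variance exceeds $1+K$ times the smallest eigenvalue of the covariance matrix, with $K$ fixed. Then, whatever their means, $n$ assets include a positive set of at least about $\sqrt{2n/K}$ assets. They also include one whose portfolio has no weight above about $\sqrt{K/n}$. The first bound has the best possible order and the second the best possible constant. Green showed that under one-factor arbitrage pricing every subset is positive. With exact pricing on $k\ge2$ factors, bounded variances, and residual variances bounded away from zero, this property is shown to hold within some set of order $n^{2/(k+2)}$ assets. The exponent cannot be improved.

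---

A LARGE MARKET NEED NOT have any positively weighted portfolio on its minimum-variance frontier. Green [6] characterizes when it does. Best and Grauer [1] show that the property is fragile, and Brennan and Lo [3] show that it becomes very unlikely in randomly generated markets as the number of assets grows. Green also proves that one-factor Arbitrage Pricing Theory (APT) gives the property to every subset of the assets, and that with two factors it can fail for three assets.

This paper asks how much of the one-factor result survives. Call a set of assets *positive* if its own frontier contains a portfolio with all-positive weights, and *hereditary* if all of its nonempty subsets are positive. How large a set of each kind must a market of $n$ assets contain?

The first answer requires no pricing model. If the variances are at most a fixed multiple of the smallest eigenvalue of the covariance matrix, there is a positive set of order $\sqrt n$. Two factors already suffice to rule out anything larger. The second answer depends on the number of factors. Under exact $k$-factor pricing with $k\ge 2$, and with variances and residual variances confined to a fixed positive range, the size that can be guaranteed for a hereditary set is of order $n^{2/(k+2)}$.

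There are two reasons for interest in these sizes. First, the positive sets are those on which, for some capitalizations, the value-weighted index is a frontier portfolio. Roll [12] stresses that the efficiency of a proxy need not reflect the efficiency of the market. Our bounds show how broad an exactly efficient proxy can always be found by choosing its constituents and weights. Second, Green [6, Section IV.D] suggests that equilibrium factor prices might exclude his counterexample on subsets of reasonable size. For loadings drawn from a bounded density on a convex body, we find that suitable prices raise the largest positive set from order $\sqrt n$ to order $n$. With two or more factors, however, no prices make all large subsets positive.

Earlier work mostly treats a given set of assets. Tiemann [13] characterizes the factor prices under which it is positive and gives a sufficient condition for positivity to pass to a subset. Green and Hollifield [7] characterize when frontier portfolios have small weights. Clarke, de Silva, and Thorley [4], Gunther, Kercheval, and Sowunmi [8], and Kercheval and Sowunmi [11] describe the holdings of the long-only minimum-variance portfolio in factor models. The closest work is that of Garnier-Brun, Benzaquen, Ciliberti, and Bouchaud [5]. Using methods of statistical physics in a one-factor model with random betas, they calculate the average number and the sparsity of the subsets whose global minimum-variance portfolio is positively weighted. They find that the logarithm of this number grows as a power of $n$. Our lower bounds on positive sets need neither randomness nor a factor structure, and our upper bounds cover the entire frontier of every subset.

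Section I sets out notation. Section II proves the lower bounds for general covariance matrices, and Section III shows that they are sharp in the senses stated above. Section IV treats hereditary sets and factor prices. Section V concludes.

## I. Notation and Long-Only Variance Minimization

There are $n$ assets with mean vector $E$ and positive definite covariance matrix $V$. A prime denotes transposition, $q$ is a vector of ones, and $|\cdot|$ is the Euclidean norm of a vector or the size of a set. Rescaling $V$ does not change frontier weights, so we assume throughout that

$$V-I\ \text{ is positive semidefinite},\qquad V_{ii}\le 1+K\ \text{ for all } i, \tag{1}$$

where $K>0$. In asymptotic statements, $n\to\infty$ with $K$ fixed.

A portfolio on a nonempty set $S$ is a vector $x$ that vanishes outside $S$ and has $q'x=1$. It is on the frontier of $S$ if it has the least variance among portfolios on $S$ with the same mean, short sales being allowed. Equivalently, for some scalars $\gamma_1,\gamma_2$,

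$$(Vx)_i=\gamma_1E_i+\gamma_2,\qquad i\in S. \tag{2}$$

Setting $\gamma_1=0$ gives the global minimum-variance portfolio of $S$. We study four characteristics of a market:

- $P$ is the size of the largest positive set.
- $N$ is the number of positive sets.
- $W$ is the least value of $\max_i x_i$ over all positively weighted frontier portfolios of all subsets.
- $H$ is the size of the largest hereditary set.

By (1), no entry of $V-I$ exceeds $K$. Hence every long-only portfolio $y$ satisfies

$$|y|^2\le y'Vy\le |y|^2+K. \tag{3}$$

If $y$ holds $m$ assets, then also $|y|^2\ge1/m$.

Let $x^T$ be the long-only portfolio on $T$ with least variance, and let $v(T)$ be its variance. The following facts are standard. The sets that appear in them are the "corrals" of Wolfe [14].

LEMMA 1: *The portfolio $x^T$ is the global minimum-variance portfolio of the set of assets it holds, so that set is positive. For every long-only portfolio $y$ on $T$,*

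$$y'Vy\ge v(T)+|y-x^T|^2. \tag{4}$$

*Proof:* Write $x=x^T$. The first-order conditions are $(Vx)_i\ge v(T)$ for $i\in T$, with equality when $x_i>0$. They give the first claim and also $(y-x)'Vx\ge0$. Now apply (1) to $y'Vy=v(T)+2(y-x)'Vx+(y-x)'V(y-x)$. Q.E.D.

## II. Positive Sets for General Covariance Matrices

The long-only portfolio of the whole market may hold very few assets. By (4), however, deleting a heavily weighted asset raises the attainable variance appreciably. By (3), there is limited room for the variance to rise. A long sequence of deletions must therefore pass through a well-diversified portfolio.

We first delete all the holdings at once. This is analogous to convex-hull peeling; see also Huntsman [10] for "peels" defined by a related quadratic program.

THEOREM 1: *Under (1), the assets can be partitioned into at most $1+\sqrt{Kn/2}$ sets, each with a positively weighted global minimum-variance portfolio. One of these sets has at least $\sqrt{2n/K}-1/K$ members.*

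*Proof:* Let $T_1$ contain all assets. Put $x_j=x^{T_j}$, and obtain $T_{j+1}$ by deleting from $T_j$ the $m_j$ assets that $x_j$ holds. After some number $J$ of steps no assets remain. By Lemma 1, the deleted sets form a partition of the required kind.

The portfolios $x_j$ and $x_{j+1}$ have no asset in common, so (4) gives

$$v(T_{j+1})\ge v(T_j)+|x_j|^2+|x_{j+1}|^2 .$$

Thus $g_j=v(T_j)-|x_j|^2$ satisfies $g_{j+1}\ge g_j+2/m_j$. By (3), $0\le g_j\le K$. It follows that

$$\sum_{j<J}\frac1{m_j}\le \frac K2. \tag{5}$$

The Cauchy-Schwarz inequality now gives $(J-1)^2\le nK/2$. If $m=\max_j m_j$, then (5) gives $J-1\le Km/2$, and so $n\le m+Km^2/2$. Hence $m\ge(\sqrt{1+2Kn}-1)/K$. Q.E.D.

The means play no role here. If they are not all equal within one of these sets, continuity also gives that set positively weighted portfolios on the upward-sloping part of its frontier. Each such set therefore satisfies the zero-beta Capital Asset Pricing Model, with a positive risk premium, for suitable capitalizations.

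A portfolio can hold many assets and still be concentrated in a few. Deleting one asset at a time controls every weight.

THEOREM 2: *Under (1), for each integer $1\le r<n$, some subset has a global minimum-variance portfolio whose weights all satisfy*

$$0<x_i\le\sqrt{\frac{K+1/r}{n-r}}. \tag{6}$$

*In particular, $W\le(1+o(1))\sqrt{K/n}$.*

*Proof:* Let $T_0$ contain all assets. Let $p_t$ be the largest weight in $x^{T_t}$, and form $T_{t+1}$ by deleting one asset with that weight. By (4), $v(T_{t+1})\ge v(T_t)+p_t^2$. The set $T_{n-r}$ has $r$ members, and (3) applied to its equally weighted portfolio gives $v(T_{n-r})\le K+1/r$. Hence

$$\sum_{t=0}^{n-r-1}p_t^2\le K+1/r,$$

and the smallest of these $p_t$ satisfies (6). Apply Lemma 1 to the corresponding portfolio. For the last claim, take $r=\lceil\sqrt n\,\rceil$. Q.E.D.

A standard sampling argument shows that positive sets are also numerous.

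COROLLARY 1: *Under (1), $\log N\ge(2\sqrt2/e-o(1))\sqrt{n/K}$.*

*Proof:* Select a set of $s=\lfloor n/e^2\rfloor$ assets uniformly at random. By Theorem 1, it always contains a positive set with at least $m=\sqrt{2s/K}-1/K$ members. A given set with at least $m$ members lies in the selection with probability at most $(s/n)^m\le e^{-2m}$. Thus $Ne^{-2m}\ge1$. Q.E.D.

## III. Markets with No Large Positive Sets

By a *$k$-factor market* we mean one in which

$$V=BB'+\Omega,\qquad E=\lambda_0q+B\lambda,\qquad \lambda\ne0. \tag{7}$$

The rows of $B$ are the loadings $\beta_i\in R^k$. The matrix $\Omega$ is diagonal, with entries $\omega_i\ge1$ and $\omega_i+|\beta_i|^2\le1+K$. Thus (1) holds.

Rotate the factors so that only the first is priced, and write $\beta_i=(\alpha_i,\zeta_i)$. Here $\zeta_i\in R^d$, with $d=k-1$, contains the unpriced loadings. The vectors $q$ and $E$ have the same span as $q$ and $\alpha$. Condition (2) therefore says that, for some scalars $a$ and $\tau$,

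$$\omega_ix_i=a+\tau\alpha_i-b'\zeta_i\quad(i\in S),\qquad\text{where } b=\sum_{i\in S}x_i\zeta_i. \tag{8}$$

With one factor the term in $\zeta_i$ is absent, and weights proportional to $1/\omega_i$ solve (8) on every subset. This is Green's result, and it gives $P=H=n$. With a second factor, the worst case is of the same order as for general covariance matrices.

THEOREM 3: *Over all two-factor markets with $n$ assets,*

$$\min P\sim2\sqrt{\frac nK},\qquad \max W\sim\sqrt{\frac Kn},\qquad \min\log N\sim\pi\sqrt{\frac{2n}{3K}} .$$

*Consequently, over all markets satisfying (1), the constant in the asymptotic bound of Theorem 2 is best possible, and so are the orders in Theorem 1 and Corollary 1.*

*Proof:* Lemma 1A in the Appendix constructs a market that is at least this unfavorable in all three respects. Lemma 2A gives the matching bounds on $P$ and $N$ for every two-factor market, and Theorem 2 gives the one on $W$. Finally, any partition into positive sets has at least $n/P$ parts. Q.E.D.

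In the extremal market the squares $\zeta_i^2$ are equally spaced. A set is positive, roughly, when the distances of its indices from the largest one sum to less than $2n/K$. Positive sets thus correspond to partitions of integers into distinct parts, which accounts for the appearance of $\pi$. The construction uses geometrically spaced risk premia. Section IV.B shows that $P$ is of order $\sqrt n$ for ordinary loadings as well.

## IV. Hereditary Sets under Multi-Factor APT

In this section $k\ge2$ is fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the subset considered, and that may change from line to line.

### A. Arbitrary Loadings

Let $U(x)=\sum_i\omega_ix_i^2+|\sum_ix_i\zeta_i|^2$ be the unpriced variance of a portfolio.

LEMMA 2: *In a $k$-factor market, let $x$ minimize $U$ over the long-only portfolios on $T$. The assets that $x$ holds form a positive set with at least $1/U(x)$ members. If $|T|\le m$ and*

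$$|\zeta_i'(\zeta_j-\zeta_l)|<1/m\quad\text{for all } i,j,l\in T, \tag{9}$$

*then $T$ is hereditary.*

*Proof:* The first-order conditions are $\omega_ix_i+b'\zeta_i\ge U(x)$ on $T$, with equality when $x_i>0$. So (8) holds on the holdings, with $\tau=0$. The bound on their number follows from $U(x)\ge|x|^2$.

Now assume (9), and choose $l$ with $x_l\ge1/m$. If $x_j=0$ for some $j\in T$, then $b'\zeta_j\ge U(x)\ge 1/m+b'\zeta_l$. This contradicts (9), because $b$ is a convex combination of the $\zeta_i$. Thus $T$ is positive, and the same argument applies to each of its nonempty subsets. Q.E.D.

Condition (9) does not require the unpriced loadings to be within $1/m$ of one another. If they have nearly the same length, a distance of $m^{-1/2}$ is enough.

THEOREM 4: *Every $k$-factor market with $k\ge2$ has $H\ge c\,n^{2/(k+2)}$, where $c$ depends only on $k$ and $K$.*

*Proof:* Fix an integer $m\ge1$. Divide the ball $|\zeta|^2\le K$ into at most $Km+1$ shells of the form $s/m\le|\zeta|^2<(s+1)/m$. Subdivide these by a grid of cubes of diameter $m^{-1/2}$. The cubes that meet a given shell lie within $2m^{-1/2}$ of a sphere of radius at most $\sqrt K$. Comparing volumes, there are at most $Cm^{(d-1)/2}$ of them. Altogether there are at most $Cm^{k/2}$ cells.

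The identity

$$2\zeta_i'(\zeta_j-\zeta_l)=\big(|\zeta_j|^2-|\zeta_l|^2\big)+\big(|\zeta_l-\zeta_i|^2-|\zeta_j-\zeta_i|^2\big)$$

shows that (9) holds within each cell. If $n\ge Cm^{1+k/2}$, some cell contains $m$ assets, and these form a hereditary set. Q.E.D.

### B. Randomly Drawn Loadings

Let $\Gamma$ be a compact convex set with nonempty interior, contained in the ball of radius $\sqrt K$ in $R^k$. Draw the $\beta_i$ independently from a density on $\Gamma$ that is bounded above and away from zero. The residual variances may be chosen in any way allowed in a $k$-factor market. Call $\{t\lambda:t\in R\}$ the *price line*. It consists of the loadings that carry no unpriced factor risk.

THEOREM 5: *Fix $k\ge2$, the density, and $\lambda\ne0$. With probability tending to one, $P$ and $H$ lie between positive constant multiples of the following quantities.*

| | $P$ | $H$ |
|---|---|---|
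| (i) The price line misses $\Gamma$ | $n^{1/2}$ | $n^{2/(k+2)}$ |
| (ii) The price line meets the interior of $\Gamma$ | $n$ | $n^{2/(k+1)}$ |

*In particular, the exponent in Theorem 4 is best possible.*

The upper bounds rest on a geometric reading of (8), related to the separating hyperplane in [8]. In a positively weighted portfolio of $m$ assets, at least half of the weights are at most $2/m$. Hence at least half of the members of a positive set of size $m$ satisfy

$$0\le a+\tau\alpha_i-b'\zeta_i\le 2(1+K)/m, \tag{10}$$

where $b$ is in the convex hull of that set's unpriced loadings. A positive set thus concentrates in a thin slab. For a hereditary set this observation can be applied repeatedly, to subsets chosen so that their slabs cross.

*Proof:* We use the relative Vapnik-Chervonenkis inequality [2, Theorem 5.1]. Suppose a class of sets picks out at most $\Delta$ subsets from any $2n$ points. Then, with probability at least $1-\varepsilon$, the probability $p$ and sample frequency $\hat p$ of every set in the class satisfy

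$$\hat p-p\le2\sqrt{\hat p\,\log(4\Delta/\varepsilon)/n}.$$

For intersections of at most $2k$ half spaces in $R^k$, $\Delta$ is polynomial in $n$. So, with probability at least $1-1/n$, every such intersection $\Pi$ satisfies

$$\#\{i:\beta_i\in\Pi\}\le Cn\operatorname{vol}(\Pi\cap\Gamma)+C\log n. \tag{11}$$

We derive the upper bounds on this event.

In case (i), the projection of $\Gamma$ on the unpriced coordinates is convex and lies at a distance $\delta>0$ from the origin. Thus $|b|\ge\delta$ in (10), and the slab has width at most $C/m$. By (11), a positive set of size $m$ has $m/2\le Cn/m+C\log n$. Hence $P\le C\sqrt n$.

For a hereditary set of size $m$, Lemma 3A and (11) give

$$cm\le Cn\,m^{-d/2}+C\log n, \tag{12}$$

so that $m\le Cn^{2/(k+1)}$. In case (i), Lemma 3A replaces $d/2$ by $(d+1)/2$, and $m\le Cn^{2/(k+2)}$.

The lower bounds in case (i) are Theorems 1 and 4. In case (ii), the origin is interior to the projection of $\Gamma$. Take a small simplex about the origin in $R^d$, and place disjoint balls about its $d+1$ vertices. Make the balls small enough that they lie inside the projection, and that any choice of one point from each has the origin in its convex hull. With probability tending to one, each ball contains at least $cn$ of the $\zeta_i$. Some mixture $y$ of the $d+1$ corresponding equally weighted portfolios then has zero unpriced loading, and $U(y)\le(1+K)/(cn)$. By Lemma 2, $P$ is at least a constant multiple of $n$.

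Finally, any $m$ assets with $|\zeta_i|\le\frac12m^{-1/2}$ satisfy (9). In case (ii), the number of assets meeting this bound is binomial with mean at least $cnm^{-d/2}$. The mean exceeds $2m$ when $m$ is the integer part of a sufficiently small multiple of $n^{2/(k+1)}$. By Chebyshev's inequality there are then $m$ such assets with probability tending to one. Q.E.D.

### C. Equilibrium Factor Prices

Suppose factor prices are proportional to the mean of the loading distribution, which is the limiting loading of an equally weighted market portfolio. Then case (ii) applies, and a fixed fraction of the assets forms a positive set. To this extent Green's suggestion is correct. It cannot hold for all large subsets, however the prices are determined.

COROLLARY 2: *Let $k\ge2$, draw the loadings as in Section IV.B, and put $\theta=(8d)^{-d}$. With probability tending to one, the following holds for all $\lambda\ne0$ simultaneously. Every set $S$ of more than $Cn^{2/(k+1)}$ assets has a subset of at least $\theta|S|$ assets whose frontier contains no positively weighted portfolio.*

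*Proof:* Neither the event (11) nor the constants in (12) depend on $\lambda$. Lemma 3A, from which (12) follows, assumes positivity only for subsets with at least $\theta|S|$ members. Q.E.D.

With two factors, for example, some subset containing at least one eighth of all the assets fails to be positive.

## V. Concluding Remarks

When variances are comparable to the smallest eigenvalue of the covariance matrix, a positively weighted efficient portfolio on some subset of order $\sqrt n$ exists for every vector of expected returns. Its existence is therefore no evidence for any pricing model. Green's every-subset property is much more demanding. With bounded, continuously distributed loadings as in Section IV.B, it extends to a fixed fraction of a large market only when there is one factor.

Two constants remain undetermined. Over all markets satisfying (1), the worst-case coefficient of $\sqrt{n/K}$ lies between $\sqrt2$ and $2$ for $P$, and between $2\sqrt2/e$ and $\pi\sqrt{2/3}$ for $\log N$. We have shown the upper values to be exact only within the class of two-factor markets.

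## Appendix

LEMMA 1A: *There are two-factor markets with*

$$P\le(2+o(1))\sqrt{n/K},\qquad \log N\le(\pi+o(1))\sqrt{2n/(3K)},\qquad W\ge(1-o(1))\sqrt{K/n}.$$

*Proof:* Put $r=\lceil n^{3/4}\rceil$, $h=K/(n+r+1)$, and $M=1+(1+K)n^2$. Let

$$\omega_i=1,\qquad \zeta_i=\sqrt{h(r+i)},\qquad \alpha_i=\sqrt h\,M^{i-n}.$$

Then $\alpha_i^2+\zeta_i^2\le K$. Single assets do not affect the claims, so let $x$ be a positively weighted frontier portfolio of a set $S$ with at least two members. Let $j>l$ be the two largest indices in $S$, and put $S_0=S\setminus\{j\}$. The estimates below are uniform in $S$ and $x$.

By (8), $|\tau|(\alpha_j-\alpha_l)=|x_j-x_l+b(\zeta_j-\zeta_l)|\le1+K$. Since $\alpha_j\ge M\alpha_l$, we have $|\tau|\alpha_l\le n^{-2}$. Therefore

$$|x_i-x_u-b(\zeta_u-\zeta_i)|\le n^{-2},\qquad i,u\in S_0. \tag{A1}$$

In particular, $x_i\ge b(\zeta_l-\zeta_i)-n^{-2}$ on $S_0$. Multiply by $\zeta_i/b$ and sum. Because $b=\sum_Sx_i\zeta_i\ge\zeta_1$,

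$$\sum_{i\in S_0}\zeta_i(\zeta_l-\zeta_i)\le1+\frac{\sqrt K}{n\zeta_1}=1+o(1). \tag{A2}$$

Call $t=l-i$ the gap of asset $i$. Its term in (A2) is

$$\frac{ht}{1+\zeta_l/\zeta_i}\ \ge\ \frac{ht}{1+\sqrt{1+t/r}}.$$

The right side increases with $t$, and it is at least $(\frac12-o(1))ht$ for $t\le n^{2/3}$. Hence only $O(n^{1/3})$ gaps exceed $n^{2/3}$. The other gaps are distinct nonnegative integers with sum at most $Q=(2+o(1))n/K$, so they number at most $1+\sqrt{2Q}$. This proves the bound on $P$.

There are $\exp O(n^{1/3}\log n)$ choices for $j$, $l$, and the large gaps. For any $s>0$, the number of sets of positive integers with sum at most $Q$ is at most

$$e^{sQ}\prod_{t\ge1}(1+e^{-st})\le\exp\Big(sQ+\frac{\pi^2}{12s}\Big).$$

The best $s$ gives $\exp(\pi\sqrt{Q/3})$, which proves the bound on $N$.

For the last claim, put $p=\max_ix_i+n^{-2}$. We may assume $p=O(n^{-1/2})$. Let $f$ be the smallest index in $S$, so that $b\ge\zeta_f$. By (A1), $\zeta_f(\zeta_l-\zeta_f)\le p$. Dividing by $\zeta_f^2\ge hr$ gives $\zeta_l/\zeta_f=1+O(n^{-1/4})$. Thus, for $i\in S_0$,

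$$b(\zeta_i-\zeta_f)\ge\frac{h(i-f)}{1+\zeta_i/\zeta_f}\ge\eta(i-f),\qquad \eta=\big(\tfrac12-o(1)\big)h.$$

By (A1) again, $x_i\le p-\eta(i-f)$. Summing the weights, including $x_j$, we get

$$1\le p+\sum_{t\ge0}\max(p-\eta t,0)\le2p+\frac{p^2}{2\eta}.$$

Hence $p^2\ge(1-o(1))K/n$. Q.E.D.

LEMMA 2A: *Uniformly over two-factor markets, $P\ge(2-o(1))\sqrt{n/K}$ and $\log N\ge(\pi-o(1))\sqrt{2n/(3K)}$.*

*Proof:* Put $r=\lceil n^{3/4}\rceil$. Suppose first that there is a group of $2r$ assets with $\zeta_i>0$ and a group of $2r$ with $\zeta_i\le0$. Select half of each group independently at random. A mixture $y$ of the two equally weighted portfolios has zero unpriced loading, so $U(y)\le(1+K)/r$. By Lemma 2, the selection contains a positive set with at least $r/(1+K)$ members. A given set that large lies in the selection with probability at most $2^{-r/(1+K)}$. Both $P$ and $\log N$ are then at least of order $n^{3/4}$.

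Otherwise, after relabeling and possibly changing the sign of the second factor, we have $0\le\zeta_1\le\dots\le\zeta_{n-2r}$. A subset $S$ of these assets, with largest index $j$, is positive if

$$\sum_{i\in S}\zeta_i(\zeta_j-\zeta_i)/\omega_i<1. \tag{A3}$$

This is the threshold condition of [4] and [11], applied to the unpriced factor. To verify it, choose $u>\zeta_j$ with $\sum_S\zeta_i(u-\zeta_i)/\omega_i=1$. Weights proportional to $(u-\zeta_i)/\omega_i$ then solve (8) with $\tau=0$. If all $\zeta_i$ in $S$ vanish, use weights proportional to $1/\omega_i$.

For $D\subseteq\{1,\dots,r\}$, consider the $n-3r$ sets $\{j\}\cup\{j-t:t\in D\}$ with $r<j\le n-2r$. Each term in (A3) is at most $(\zeta_j^2-\zeta_i^2)/2$. By telescoping, the left sides of (A3) for these sets total at most $(K/2)\sum_{t\in D}t$. So one of the sets is positive whenever

$$\sum_{t\in D}t<Q,\qquad Q=2(n-3r)/K.$$

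Taking $D=\{1,\dots,m\}$ gives the bound on $P$.

Different sets $D$ give different positive sets. By Hardy and Ramanujan [9], the number of partitions of an integer $z$ into distinct parts is $\exp[(\pi+o(1))\sqrt{z/3}]$. Apply this to the largest integer below $Q$. Each such partition has $O(n^{1/4})$ parts exceeding $r$. Discarding those parts leaves an admissible $D$, and each $D$ arises from at most $\exp O(n^{1/4}\log n)$ partitions. The bound on $N$ follows. Q.E.D.

LEMMA 3A: *In a $k$-factor market with $k\ge2$, let $|S|=m$ and $\theta=(8d)^{-d}$. Suppose every subset of $S$ with at least $\theta m$ members is positive. Then at least $\theta m/2$ members of $S$ have loadings in an intersection of $2k$ half spaces of volume at most $Cm^{-d/2}$. If the convex hull of $\{\zeta_i:i\in S\}$ is at distance at least $\delta>0$ from the origin, the volume bound can be replaced by $C\delta^{-1}m^{-(d+1)/2}$. The constant $C$ depends only on $k$ and $K$.*

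*Proof:* We construct sets $S=A_0\supseteq A_1\supseteq\cdots$ with $|A_l|\ge(8d)^{-l}m$, and linearly independent vectors $b_1,b_2,\ldots$ in $R^d$. Let $F_l$ be the span of $b_1,\dots,b_l$, with $F_0=\{0\}$.

At stage $l$, take an orthonormal basis $e_1,\dots,e_{d-l}$ of the orthogonal complement of $F_l$. Stop if at least half of the members of $A_l$ satisfy

$$|e_t'\zeta_i|\le m^{-1/2},\qquad t=1,\dots,d-l. \tag{A4}$$

This condition is vacuous when $l=d$, so the construction stops by then.

If we do not stop, then for some $t$ and some choice of sign, $\pm e_t'\zeta_i>m^{-1/2}$ on a set $A\subseteq A_l$ with $|A|\ge|A_l|/(4d)\ge\theta m$. The set $A$ is positive. By (10), a set $A_{l+1}\subseteq A$ containing at least half of its members lies in a slab

$$0\le a_{l+1}+\tau_{l+1}\alpha-b_{l+1}'\zeta\le\frac{2(1+K)}{\theta m}. \tag{A5}$$

The vector $b_{l+1}$ is a convex combination of the $\zeta_i$ with $i\in A$. Hence $\pm e_t'b_{l+1}>m^{-1/2}$, and the distance from $b_{l+1}$ to $F_l$ exceeds $m^{-1/2}$.

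Suppose the construction stops at stage $l$. Let $\Pi$ be defined by the $l$ slabs (A5), the $d-l$ slabs (A4), and $|\alpha|\le\sqrt K$. It is an intersection of $2k$ half spaces, and it contains the loadings of at least $\theta m/2$ members of $S$. For each fixed $\alpha$, its section is a parallelepiped of volume at most

$$\frac{C\,m^{-l}\,m^{-(d-l)/2}}{|\det(b_1,\dots,b_l,e_1,\dots,e_{d-l})|}.$$

The denominator equals $\prod_{s\le l}\operatorname{dist}(b_s,F_{s-1})$, which is at least $m^{-l/2}$. Integrating over $\alpha$ gives $\operatorname{vol}\Pi\le Cm^{-d/2}$.

Under the additional hypothesis, omit the stopping test at stage $0$ and take $A=S$. Then $|b_1|\ge\delta$, so the denominator is at least $\delta m^{-(l-1)/2}$. This gives the second bound. Q.E.D.
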